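\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Small deviations using a change of variables]
{On small deviations of Gaussian processes using a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short self-contained proof of Weber's lower bound for the small
deviations of a separable Gaussian process satisfying a majorizing measure
condition. A linear change of variables and a union bound take the place of the
Khatri--\v Sid\'ak inequality. We obtain the radius and the exponent stated by
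Weber, with a multiplicative constant depending on the process, and we show that
this dependence cannot be removed. We also construct in an elementary way two
periodic processes with entropy numbers of the same order and different small
deviations, correcting an exponent in Weber's statement.
\end{abstract}

\maketitle

\noindent{\small{\bf AMS Mathematical Subject Classification}: Primary 60G15;
Secondary 60G17.}

\noindent{\small{\bf Keywords and phrases}: small deviations, Gaussian processes,
majorizing measures, chaining, entropy numbers.}

\section{Introduction--Preliminaries}

Chaining writes a Gaussian process as a sum of increments and asks each increment
to stay below a threshold. For large deviations, a union bound shows that all
these requirements are met with high probability. For small deviations the event
of interest is rare, and the union bound says nothing. The usual substitute is the
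inequality of Khatri \cite{Kh} and \v Sid\'ak \cite{Si}, valid for every centered
Gaussian vector $(\xi_j)$:
\begin{equation}\label{ks}
\P\{|\xi_j|\le z_j\ \text{for all } j\}\ge \prod_j\P\{|\xi_j|\le z_j\}.
\end{equation}
It underlies Talagrand's entropy bound (\cite{T2}, \cite[p.~257]{Le}) and its
extensions by Aurzada and Lifshits \cite{AL}. Weber \cite[Theorem 3.1]{W} obtained
a bound in terms of majorizing measures. He averages the process over the cells of
a sequence of partitions, applies \eqref{ks} to the differences of these averages,
and estimates the resulting infinite product. We know of no other earlier proof of
his theorem.

A second line of work starts from the connection with metric entropy found by
Kuelbs and Li \cite{KL}. Li and Linde \cite{LL} related small deviations to
approximation by processes of finite rank. Mourtada \cite{M} has recently
characterized them, up to universal factors in the radius and in the exponent, by
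the covering numbers and local widths of the convexified index set. We use none of
these results, but the idea of setting apart a finite rank part is found in
\cite{LL}.

The purpose of this note is to show that the union bound does suffice for Weber's
theorem. The process is approximated by $N$ Gaussian variables. We shrink the
space they span by a factor $\e$. This costs a Jacobian $\e^N$, which is the
desired lower bound. It increases no variance, and it makes the approximating
variables small. The rare event thus becomes a likely one, and the ordinary
chaining argument of Fernique and Talagrand \cite{F,T1} applies, with the
thresholds used in \cite{W}. No correlation inequality, infinite product or
averaging of the process is needed.

The whole proof is in Section \ref{main}. Section \ref{const} discusses the
constant. In Section \ref{per} we treat the other result put forward in \cite{W},
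on periodic processes with comparable entropy numbers.

\smallskip\noindent{\bf Notation and convention.} Gaussian processes are centered.
The letters $g,g_i,g_{ij}$ stand for independent standard Gaussian variables, and
$G$ for a standard Gaussian vector of $\R^q$. We use the bound
$\P\{|g|>u\}\le e^{-u^2/2}$, $u\ge0$. The Euclidean norm is $|\cdot|$, and
$B(a,\rho)$ is a closed ball. We put $d_X(s,t)=\|X(s)-X(t)\|_2$, and $N(T,d,\e)$
is the least number of $d$-balls of radius $\e$ covering $T$. The relation
$f\approx h$ means that $f/h$ eventually stays between two positive constants.
Statements of \cite{W} are quoted from the arXiv version.

\section{The Lower Bound Using Majorizing Measures}\label{main}

Let $\{X(t),t\in T\}$ be a Gaussian process, separable with respect to $d=d_X$.
Suppose that $\s=\sup_t\|X(t)\|_2<\infty$ and $D={\rm diam}(T,d)>0$. Let
$\Pi_0,\Pi_1,\ldots$ be finite measurable partitions of $T$, each refining the
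preceding one, such that
\begin{equation}\label{diam}
{\rm diam}(\pi,d)\le 2^{-m}D\qquad(\pi\in\Pi_m).
\end{equation}
Write $N_m=\#\Pi_m$, and let $\pi_m(t)$ be the cell of $\Pi_m$ containing $t$. Let
$\mu$ be a probability measure on $T$ such that
\begin{equation}\label{mmc}
\lim_{n\to\infty}\ \sup_{t\in T}\sum_{m>n}2^{-m}
\Big(\log\frac1{\mu(\pi_m(t))}\Big)^{1/2}=0 .
\end{equation}
Given numbers $v(m)>0$ with $\sum_m 1/v(m)<\infty$, put
$$
h_m(t)=2^{-m}D\Big(\log^+\frac{v(m)}{\mu(\pi_m(t))}\Big)^{1/2},\qquad
H(n)=\sup_{t\in T}\sum_{m>n}h_m(t).
$$
We may suppose that $\sum_m2^{-m}(\log^+v(m))^{1/2}<\infty$, since otherwise
$H\equiv\infty$ and there is nothing to prove. By \eqref{mmc}, $H(n)$ is then
finite and decreases to $0$. It is positive because $v(m)\to\infty$.

\begin{theorem}[Weber]\label{thm}
Under these assumptions there is $C>0$, depending only on $X$, $(\Pi_m)$, $\mu$
and $v$, such that
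\begin{equation}\label{bound}
\P\Big\{\sup_{t\in T}|X(t)|\le2\e\s\Big\}\ge C\,e^{-N_{n}\log\frac1\e}
\end{equation}
whenever $0<\e\le1$ and $H(n)\le\e\s$. If $n=n(\e)$ is the least integer with
$H(n)\le\e\s$, then \eqref{bound} holds in the whole range $0<\e\s<H(0)$.
\end{theorem}

For $\e>1$ the integer $n$ cannot be left free, since the right-hand side is
unbounded when $N_n\to\infty$.

We need two lemmas. The first is folklore.

\begin{lemma}\label{jac}
Let $A$ be an invertible linear map of $\R^q$ with $\|A\|\le1$. For every Borel
set $B$,
$$\P\{G\in B\}\ge|\det A|\ \P\{A^{*}G\in B\}.$$
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $G$. That of $A^*G$ is
$|\det A|^{-1}\varphi((A^*)^{-1}y)$. It is at most $|\det A|^{-1}\varphi(y)$,
because $|(A^*)^{-1}y|\ge|y|$.
\end{proof}

The second lemma serves only to obtain the radius $2\e\s$ instead of $3\e\s$, see
Remark \ref{three}. It is a special case of Kirszbraun's theorem \cite{Ki}, and
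our proof is a variant of the classical minimization argument.

\begin{lemma}\label{centre}
Let $K\subset B(a,2\rho)$ be a nonempty finite set of diameter at most
$\sqrt2\rho$. There is a point $c$ such that $K\subset B(c,\rho)$ and
$|c-a|\le\sqrt3\rho$.
\end{lemma}

\begin{proof}
Let $F(y)$ be the largest of the numbers $|y-a|^2-3\rho^2$ and $|y-x|^2-\rho^2$,
$x\in K$. Let $c$ minimize $F$. Since $F(y)-|y|^2$ is convex,
$F(c)+|y-c|^2\le F(y)$ for all $y$. By assumption $F(a)\le3\rho^2$, and
$F(x)\le\rho^2$ on $K$. Taking $y=a$ and $y=x\in K$, we see that each of the
numbers defining $F(c)$ is at most $-F(c)$. Hence $F(c)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix once and for all $k$ and $\theta$ such that
$$
H(k)\le\frac{\s}{100},\qquad \sum_{m>k}\frac1{v(m)}\le\frac14,\qquad
\theta=\frac1{120N_k}.
$$
Let $0<\e\le1$ and $H(n)\le\e\s$, and suppose first that $n\ge k$. By separability
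it is enough to show that, for every finite $S\subset T$,
\begin{equation}\label{finite}
\P\Big\{\max_{t\in S}|X(t)|\le2\e\s\Big\}\ge\tfrac12\,\theta^{N_k}\e^{N_n}.
\end{equation}
We may write $X(t)=\ip{G}{x_t}$ for $t\in S$, with $x_t\in\R^q$, $|x_t|\le\s$ and
$|x_s-x_t|=d(s,t)$.

\smallskip
\emph{The chain.} Put $\rho_m=2^{-m}D/\sqrt2$. For $m=0,1,\ldots$ and each cell
$\pi\in\Pi_m$ meeting $S$, apply Lemma \ref{centre} to $K=\{x_t:t\in\pi\cap S\}$
and $\rho=\rho_m$. Take for $a$ the point found for the parent cell, or any point
of $K$ if $m=0$. We get vectors $c_m(t)$ and $u_m(t)=c_m(t)-c_{m-1}(t)$, depending
on $t$ only through $\pi_m(t)$, with
$$
|x_t-c_m(t)|\le\rho_m,\qquad |u_m(t)|\le\sqrt3\rho_m,\qquad |c_m(t)|\le3\s .
$$

\emph{The change of variables.} Let $U$ multiply the span of the vectors $c_k(t)$
by $\theta$, and let $V$ multiply the span of the vectors $c_n(t)$ by $\e$, each
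map being the identity on the orthogonal complement. Then $A=UV$ has norm at most
$1$, and $\det A\ge\theta^{N_k}\e^{N_n}$. Since $Ac_n(t)=\e Uc_n(t)$,
\begin{equation}\label{dec}
Ax_t=\e\theta\,c_k(t)+\e\sum_{k<m\le n}w_m(t)+\sum_{m>n}w_m(t),
\end{equation}
where $w_m=Uu_m$ for $m\le n$ and $w_m=Au_m$ for $m>n$.

\smallskip
\emph{The union bound.} In both cases $|w_m(t)|\le\sqrt3\rho_m$, so that
$$
\P\big\{|\ip{G}{w_m(t)}|>\sqrt3\,h_m(t)\big\}\le\frac{\mu(\pi_m(t))}{v(m)} .
$$
There is at most one such event for each cell of $\Pi_m$. Their union over all
$m>k$ therefore has probability at most $1/4$. As $c_k(t)$ takes at most $N_k$
values, Markov's inequality gives
$\P\{\max_t|\ip{G}{c_k(t)}|>12\s N_k\}\le1/4$. By \eqref{dec}, with probability
at least $1/2$,
$$
\max_{t\in S}|\ip{A^*G}{x_t}|\le\frac{\e\s}{10}+\sqrt3\,\e H(k)+\sqrt3\,H(n)
\le\big(0.1+1.01\sqrt3\big)\e\s<2\e\s .
$$
Lemma \ref{jac} now yields \eqref{finite}.

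\smallskip
The remaining cases only affect $C$. If $n<k$, then $\e\ge H(k)/\s$, and the case
$n=k$ bounds the probability below by the constant
$\frac12(\theta H(k)/\s)^{N_k}$. If $1<\e<H(0)/\s$, the probability is at least its
value at $\e=1$, while $\e^{N_{n(\e)}}\le(H(0)/\s)^{N_k}$.
\end{proof}

\begin{remark}\label{three}
One may omit Lemma \ref{centre} and take for $c_m(t)$ a fixed vector $x_s$ with
$s\in\pi_m(t)\cap S$. Then $|u_m(t)|\le2\sqrt2\rho_m$. Since
$0.1+1.01\cdot2\sqrt2<3$, the same lines prove the theorem with radius $3\e\s$.
This is the radius at which the computation in \cite{W} arrives, namely
$\e\s+2H(n)\le3\e\s$.
\end{remark}

\section{On the Constant in the Lower Bound}\label{const}

The statement in \cite{W} does not specify what $C$ depends on. The dependence
allowed in Theorem \ref{thm} is not a loss due to our method.

\begin{proposition}
Fix $v$ as above and $0<\e\le1$. There is no $C>0$ such that \eqref{bound} holds
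for all $X$, $(\Pi_m)$, $\mu$ and $n$ with $H(n)\le\e\s<H(0)$.
\end{proposition}

\begin{proof}
Let $T=\{1,\ldots,N\}\times\{1,\ldots,M\}$ with the uniform measure, and
$$X(i,j)=g_i+\eta g_{ij},\qquad \eta=(4^n-1)^{-1/2}.$$
Then $\s^2=1+\eta^2$, $D=\sqrt2\s$, and each row $\{i\}\times\{1,\ldots,M\}$ has
diameter $2^{-n}D$. Let $\Pi_m$ consist of the rows for $m\le n$ and of the
singletons for $m>n$. Fix $N$ so large that $H(0)>\s$ for all $n\ge1$ and $M$. Let
$n,M\to\infty$ in such a way that $\eta\sqrt{2\log M}\to0.9\e$.

Then $\s\to1$ and $H(n)\to0.9\e$, so that eventually $H(n)\le\e\s$. Moreover
$\max_j\eta g_{ij}$ and $-\min_j\eta g_{ij}$ tend to $0.9\e$ in probability. The
left-hand side of \eqref{bound} thus tends to
$$\P\{|g|\le1.1\e\}^N\le\big(1.1\sqrt{2/\pi}\,\e\big)^N\le(0.9\e)^N.$$
As $N_n=N$, this forces $C\le0.9^N$ for all large $N$.
\end{proof}

Absolute constants become possible if one gives up numerical factors, and
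\eqref{ks} is again unnecessary. We borrow the pigeonhole argument of discrepancy
theory, due to Beck \cite{Be} and Spencer \cite{Sp}.

\begin{proposition}
In the setting of Section \ref{main}, let $0<\e\le1$, $H(n)\le\e\s$ and
$\sum_{m>n}1/v(m)\le1/4$. Then
$$\P\Big\{\sup_{t\in T}|X(t)|\le4\e\s\Big\}\ge\frac14\Big(\frac{\e}{77}\Big)^{N_n}.$$
\end{proposition}

\begin{proof}
Keep $S$ and the chain constructed above, and let $b_1,\ldots,b_N$, $N\le N_n$, be
the values of $c_n(t)$. The union bound, applied now to the $u_m(t)$, and Markov's
inequality give a set $E\subset\R^q$ with $\P\{G\in E\}\ge1/2$ on which
$$
\max_{t\in S}|\ip{y}{x_t-c_n(t)}|\le\sqrt3\e\s,\qquad
\sum_{i\le N}|\ip{y}{b_i}|\le12\s N .
$$
Classify $y\in E$ by the integer vector
$(\lfloor\ip{y}{b_i}/(\e\s)\rfloor)_{i\le N}$. The unit cubes centered at these
vectors lie in the $\ell_1$-ball of radius $14N/\e$. So there are at most
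$(28N/\e)^N/N!\le(77/\e)^N$ classes. By the Cauchy--Schwarz inequality, $G$ and an
independent copy $G'$ fall in the same class with probability at least
$\frac14(\e/77)^N$. In that case $|\ip{G-G'}{x_t}|\le(1+2\sqrt3)\e\s$ on $S$. It
remains to note that $(G-G')/\sqrt2$ has the law of $G$.
\end{proof}

\section{Periodic Examples with Comparable Entropy Numbers}\label{per}

Theorem 2.1 of \cite{W} is the next statement with $\e$ in place of $\e^r$ (and a
misprinted sign in the entropy exponent). In that form it cannot hold, as part b)
shows, because $r\ge2$. The first process used there has rank one, and its entropy
numbers are of order $1/\e$. The phenomenon described by Weber is nevertheless
real.

\begin{theorem}
Let $0<\alpha<1$ and $r=\lceil1/\alpha\rceil$.

{\rm a)} There are $1$-periodic sample continuous Gaussian processes $X_1,X_2$ such
that, as $\e\to0$, $N([0,1],d_{X_i},\e)\approx\e^{-1/\alpha}$ for $i=1,2$, while
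$$
\P\Big\{\sup_{[0,1]}|X_1|\le\e\Big\}\approx\e^r,\qquad
\log\P\Big\{\sup_{[0,1]}|X_2|\le\e\Big\}\approx-\Big(\log\frac1\e\Big)^2 .
$$

{\rm b)} Every sample continuous Gaussian process with
$N([0,1],d_X,\e)\approx\e^{-1/\alpha}$ satisfies
$\P\{\sup_{[0,1]}|X|\le\e\}=O(\e^r)$.
\end{theorem}

\begin{proof}
a) We first find a continuous $f:[0,1]\to\R^r$ with $f(0)=f(1)=0$, whose image
spans $\R^r$ and has entropy numbers $\approx\e^{-1/\alpha}$. If $r=1/\alpha$,
take a closed Peano curve filling $[0,1]^r$.

If $r>1/\alpha$, consider for $k\ge1$ the grid
$\Gamma_k=2^{-k}\{0,1,\ldots,\lceil2^{k/(r\alpha)}\rceil\}^r$. It has
$\approx2^{k/\alpha}$ points and lies in the cube
$Q_k=[0,2^{1-k+k/(r\alpha)}]^r$. These cubes decrease to $\{0\}$. Going twice along
each edge of a spanning tree of the grid, we get a loop in $Q_k$, based at $0$,
passing through all of $\Gamma_k$, of length $\approx2^{k/\alpha-k}$. Let $f$ run
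through this loop during $[2^{-k},2^{1-k}]$, and put $f(0)=0$. The loops of index
less than $k$ have total length $O(2^{k/\alpha-k})$, and the others lie in $Q_k$.
Hence $O(2^{k/\alpha})$ balls of radius $2^{-k}$ cover the image. The reverse
estimate holds because $\Gamma_k$ is $2^{-k}$-separated.

Put $X_1(t)=\sum_{i\le r}g_if_i(t)$. Then $d_{X_1}(s,t)=|f(s)-f(t)|$, and
$\sup|X_1|$ is a norm of $(g_1,\ldots,g_r)$. Both assertions on $X_1$ follow.

For $X_2$ we use geometric weights, as in \cite{W} and in the example of Lifshits
recalled there. Let $\tau_k$ be the tent function of height $1$ over
$[1-2^{-k},1-2^{-k-1}]$, and put
$$
X_2(t)=X_1(2t)\quad(0\le t\le\tfrac12),\qquad
X_2(t)=\sum_{k\ge1}2^{-k}g_{r+k}\tau_k(t)\quad(\tfrac12\le t\le1).
$$
This process is sample continuous since $2^{-k}g_{r+k}\to0$ almost surely. Its
second half describes a curve of length $2$ in $L^2$, which adds only $O(1/\e)$ to
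the entropy numbers. By independence,
$$
\P\{\sup|X_2|\le\e\}=\P\{\sup|X_1|\le\e\}\prod_{k\ge1}\P\{|g|\le2^k\e\}.
$$
The factors with $2^k\e\le1$ lie between $2^k\e/3$ and $2^k\e$, so the logarithm of
their product is $\approx-(\log\frac1\e)^2$. The product of the others is at least
$\prod_{j\ge0}\P\{|g|\le2^j\}>0$. Finally, both processes vanish at $0$ and $1$,
and we extend them by periodicity.

b) A bounded subset of a Euclidean space of dimension $r-1$ has entropy numbers
$O(\e^{1-r})$, and $r-1<1/\alpha$. Hence some $X(t_1),\ldots,X(t_r)$ are linearly
independent. Their joint density is bounded, so that
$\P\{\max_i|X(t_i)|\le\e\}=O(\e^r)$.
\end{proof}

\end{document}
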